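# Periodic and Chaotic Motions of Thin Isosceles Formations under Heterogeneous Sensing and a Signed Area Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the three-robot formation of Chan, Jayawardhana and Garcia de Marina, in which one robot controls two distances and a signed area, and the other two control one bearing each. We ask whether the team must converge once all incorrect equilibria and moving configurations have been excluded. For isosceles triangles with a sufficiently small vertex angle, it need not. If the bearing gain lies in a suitable open interval and the area gain is large enough, the shape has an exponentially stable, collision-free periodic motion. If the bearing gain is large enough and the area gain is then large enough, the shape has a collision-free chaotic invariant set. In both cases the desired shape is the only steady state. This disproves a global convergence claim for acute isosceles triangles, even when a set of initial conditions of measure zero is discarded. With the area term removed and the other gains unchanged, every trajectory that stays away from collisions attains the desired shape. The proofs are analytic, and the thresholds on the angle and the gains are not explicit.

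## 1 Introduction

A team of robots that controls only distances cannot distinguish its desired shape from a mirror image. A signed area term in the control law removes this ambiguity [4]. For hierarchical teams, such a term gives global or almost global convergence under conditions on the gains and the triangles [5, 6]. In those works each new robot follows a gradient system once the earlier robots have settled, so it suffices to classify the equilibria.

This structure is lost when neighboring robots control different quantities. Chan, Jayawardhana and Garcia de Marina [2] considered one distance robot and two bearing robots, the (**1D2B**) setup. They found that the team can be attracted to a flipped triangle moving at constant velocity. Local stability of larger heterogeneous teams is treated in [3].

In [1], the same authors gave the distance robot a signed area task in order to remove the moving configurations. For isosceles triangles, they determined gains for which the desired shape is the only steady state, and inferred global convergence. In particular, Corollary 2 of [1] asserts convergence for every acute isosceles triangle and every area gain, provided that the leg length $\ell$ does not exceed a threshold $\widehat d$. The absence of incorrect equilibria at large area gain was checked numerically there.

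The relative positions form a four-dimensional system, and the three robots descend three different potentials. It is therefore natural to ask whether the triangle can keep changing shape forever. The failures found in [2, 6, 7, 8] are of another kind. The robots settle into a wrong shape, which rests [6, 7], translates [2], or rotates because of mismatched distances [8]. Attracting rotations also occur in consensus on spheres over directed graphs [9]. We are not aware of earlier work on recurrent changes of shape in the (**1D2B**) setup.

We first prove that for $\ell<\widehat d$ the desired shape is the only steady state, whatever the area gain. This confirms the numerical finding of [1]. Our main contribution is that convergence nevertheless fails for sufficiently thin triangles and sufficiently large area gains. Theorem 1 gives a stable periodic motion for open intervals of the bearing gain. Theorem 2 gives chaotic motions for all sufficiently large bearing gains. Along these motions the signed area stays close to its desired value, so the robots never collide or become collinear.

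The mechanism is a return map produced by a spiral, as in Shilnikov's analysis of a saddle-focus loop [10]. Windows of stable periodic orbits near such loops are described in [11]. Here the saddle-focus lies at infinity and the loop is singular, so we derive the return map directly.

Section 2 recalls two standard tools, and Section 3 presents the model and its steady states. Section 4 derives a limit system for thin triangles, whose return map is estimated in Section 5. The main theorems are in Section 6, and Section 7 concludes.

**Notation.** We identify the plane with $\mathbb C$ and write $u\cdot v=\operatorname{Re}(\bar uv)$ and $u\times v=\operatorname{Im}(\bar uv)$. Angles are in radians. For positions $p_i,p_j$, we put $z_{ij}=p_j-p_i$, $d_{ij}=|z_{ij}|$ and $g_{ij}=z_{ij}/d_{ij}$. Desired values carry a star. The letter $C$ denotes a positive constant that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if $u\lesssim v\lesssim u$. The upper right derivative is $D^+$.

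## 2 Preliminaries

### 2.1 Slow manifolds

We use the following case of Fenichel's theorem. The parameter $q$ is covered by treating it as a slow variable with $\dot q=0$.

**Lemma 1** ([12, Theorem 9.1]). *Consider*
$$\dot X=f_1(X,a,q),\qquad \dot a=-\gamma\,\omega(X)(a-1)+f_2(X,a,q).$$
*Let $\mathcal C$ be a compact set. Suppose that $f_1,f_2,\omega$ are smooth near $\mathcal C\times\{1\}\times\{q_0\}$ and that $\omega>0$. For $q$ near $q_0$ and $\gamma$ large, there is a locally invariant graph $a=1+O(1/\gamma)$ over a fixed neighborhood of $\mathcal C$. As $(q,1/\gamma)\to(q_0,0)$, the vector field induced on the graph converges in $C^1$ to $f_1(X,1,q_0)$.*

### 2.2 Zeros in a box

**Lemma 2** (Poincaré–Miranda [13]). *Let $F$ be a continuous map from a product of $n$ compact intervals to $\mathbb R^n$. Suppose that, for each $i$, the component $F_i$ is positive on one of the two faces normal to the $i$-th axis and negative on the other. Then $F$ has a zero.*

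## 3 The (1D2B) Setup and Its Steady States

The desired shape is an isosceles triangle with legs $d_{12}^\star=d_{13}^\star=\ell$ and vertex angle $\theta^\star\in(0,\pi)$ at robot R1. The signed area is $A=\frac12z_{12}\times z_{13}$, with $A^\star=\frac12\ell^2\sin\theta^\star$. The errors are
$$e_{1j\mathrm d}=d_{1j}^2-\ell^2,\qquad e_{1j\mathrm b}=g_{1j}-g_{1j}^\star,\qquad e_{\mathrm A}=A-A^\star .$$
The closed-loop system of [1] is
$$
\begin{aligned}
\dot p_1&=K_{\mathrm d}(e_{12\mathrm d}z_{12}+e_{13\mathrm d}z_{13})-iK_{\mathrm A}e_{\mathrm A}(z_{13}-z_{12}),\\
\dot p_j&=-K_{\mathrm b}e_{1j\mathrm b},\qquad j=2,3,
\end{aligned}\tag{1}
$$
where $K_{\mathrm d},K_{\mathrm b}>0$ and $K_{\mathrm A}\ge0$. As in [1], let
$$R_{\mathrm{bd}}=K_{\mathrm b}/K_{\mathrm d},\qquad R_{\mathrm{Ad}}=K_{\mathrm A}/K_{\mathrm d},\qquad \widehat d=\sqrt3\,(R_{\mathrm{bd}}/2)^{1/3}.$$
The condition $\ell<\widehat d$ says exactly that $f(d):=d^3-\ell^2d+R_{\mathrm{bd}}$ is positive for all $d>0$.

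The induced system for $(z_{12},z_{13})$ is the *link dynamics*. We call its equilibria *steady states*. They comprise the equilibrium configurations and the moving configurations of (1).

**Proposition 1.** *If $\ell<\widehat d$, then for every $K_{\mathrm A}\ge0$ the desired shape is the only steady state.*

*Proof.* At a steady state, $g_{13}-g_{12}=g_{13}^\star-g_{12}^\star$. Hence $(g_{12},g_{13})$ equals $(g_{12}^\star,g_{13}^\star)$ or $(-g_{13}^\star,-g_{12}^\star)$. Put $d_{1j}=x_j\ell$. As in [1, Section 4], expanding $\dot p_1=\dot p_2$ in the basis $g_{12},g_{13}$ gives
$$(x_j^2-1)x_j+\beta=m(x_j\cos\theta^\star-x_k),\qquad\{j,k\}=\{2,3\}.$$

In the second case, $\beta=R_{\mathrm{bd}}/\ell^3$ and $m=\frac12R_{\mathrm{Ad}}(x_2x_3+1)\ge0$. Both left sides are positive and the sum of the right sides is not. This case is impossible.

In the first case, $\beta=0$ and $m=\frac12R_{\mathrm{Ad}}(x_2x_3-1)$. If $m=0$, then $x_2=x_3=1$. Otherwise $m$ has the sign of $x_2x_3-1$. Dividing each equation by $x_j$ and subtracting gives
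$$(x_2^2-x_3^2)(x_2x_3-m)=0.$$
If $x_2=x_3$, then $x_2x_3-1=m(\cos\theta^\star-1)$, which has the wrong sign. If $m=x_2x_3$, then $x_2^2+x_3^2-x_2x_3\cos\theta^\star=1$. This forces $x_2x_3<1$, contradicting $m>0$. ∎

Without the area term, uniqueness of the steady state does lead to convergence.

**Proposition 2.** *Let $\ell<\widehat d$ and $K_{\mathrm A}=0$. Every solution along which $d_{12}$ and $d_{13}$ stay bounded away from zero converges to the desired shape.*

*Proof.* Let
$$V=\sum_{j=2,3}\Big(\tfrac14K_{\mathrm d}e_{1j\mathrm d}^2+K_{\mathrm b}(d_{1j}-g_{1j}^\star\cdot z_{1j})\Big).$$
Using $\dot z_{1j}=-K_{\mathrm b}e_{1j\mathrm b}-\dot p_1$ and $g_{1j}\cdot e_{1j\mathrm b}=\frac12|e_{1j\mathrm b}|^2$, we obtain
$$\dot V=-\tfrac12\sum_{j=2,3}\Big(|\dot z_{1j}|^2+K_{\mathrm b}K_{\mathrm d}f(d_{1j})|e_{1j\mathrm b}|^2\Big).$$
The sublevel sets of $V$ are bounded. The claim follows from LaSalle's principle and Proposition 1. ∎

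## 4 Analysis on Thin Triangles

### 4.1 Normalized coordinates

Let $\vartheta=\theta^\star/2$, and choose axes so that $g_{12}^\star=e^{-i\vartheta}$ and $g_{13}^\star=e^{i\vartheta}$. Define the normalized median $s$ and base $\zeta$ by
$$z_{12}=\ell(s\cos\vartheta-i\zeta\sin\vartheta),\qquad z_{13}=\ell(s\cos\vartheta+i\zeta\sin\vartheta).$$
The desired shape is $s=\zeta=1$, and $a:=A/A^\star=s\cdot\zeta$. The gains enter through
$$\kappa=\frac{\ell^3(1+\cos\theta^\star)}{R_{\mathrm{bd}}},\qquad \gamma=\frac{\ell^3(1-\cos\theta^\star)R_{\mathrm{Ad}}}{R_{\mathrm{bd}}}.\tag{2}$$
For an acute triangle, $\kappa<1$ implies $\ell<\widehat d$.

With time measured in units of $\ell/K_{\mathrm b}$, the link dynamics is
$$
\begin{aligned}
\dot\zeta&=1-\frac{g_{13}-g_{12}}{2i\sin\vartheta},\\
\dot s&=1-\frac{g_{12}+g_{13}}{2\cos\vartheta}-\kappa(|s|^2-1)s-\gamma(a-1)\zeta\\
&\qquad-\kappa\tan^2\vartheta\,\big[(|\zeta|^2-1)s+2(\zeta\times s)\,i\zeta\big].
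\end{aligned}\tag{3}
$$
Where $s\ne0$, the two fractions extend smoothly to $\vartheta=0$, with values $as/|s|^3$ and $s/|s|$ respectively.

### 4.2 The limit system

For $\zeta\neq0$, write
$$\zeta=\zeta_1+i\zeta_2=\rho e^{i\psi},\qquad s=(a/\rho+i\xi)e^{i\psi}.$$
The area term in (3) is parallel to $\zeta$. In the coordinates $(\zeta,\xi,a)$, it therefore occurs only in the equation for $a$, as $-\gamma\rho^2(a-1)$. Lemma 1 applies with $X=(\zeta,\xi)$ and $q=(\vartheta,\kappa)$.

Set $\vartheta=0$ and $a=1$, and use $\dot\xi=e^{i\psi}\times\dot s-\dot\psi/\rho$. This gives the *limit system*
$$
\begin{aligned}
\dot\zeta&=1-s/r^3,\\
\dot\xi&=H:=(\rho^{-2}-1)\sin\psi-\xi^3/r^3-\kappa(r^2-1)\xi,
\end{aligned}\tag{4}
$$
where $s=(\rho^{-1}+i\xi)e^{i\psi}$ and $r=|s|=(\xi^2+\rho^{-2})^{1/2}$. In particular,
$$|\dot\zeta-1|=r^{-2}\le\min\{\rho^2,\xi^{-2}\}.\tag{5}$$

We also need bounds on derivatives. The derivative of $s\mapsto s/|s|^3$ has norm $2r^{-3}$. Moreover, $\|D_\zeta s\|\le2r/\rho$ and $|D_\zeta r|=\rho^{-3}/r$. Hence, whenever $\kappa|\xi|\le1$,
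$$\|D_\zeta\dot\zeta\|\le\frac4{r^2\rho},\quad|\partial_\xi\dot\zeta|\le\frac2{r^3},\quad|D_\zeta H|\lesssim\frac1\rho+\frac1{\rho^3},\quad\partial_\xi H\le\kappa .\tag{6}$$
Let $(v,w)\in\mathbb C\times\mathbb R$ be a variation of $(\zeta,\xi)$, transported by the linearized flow. If also $\rho\le1$, then (6) gives
$$D^+|v|\le4\rho|v|+2\rho^3|w|,\qquad D^+|w|\le C\rho^{-3}|v|+\kappa|w|.\tag{7}$$

### 4.3 Long bases

For large $\rho$ we use $x=1/\rho$, $y=\rho\xi$ and $\alpha=\arctan y$. A prime denotes differentiation in the time $\sigma$ defined by $d\sigma=\rho\,dt$. System (4) becomes
$$
\begin{aligned}
x'&=x(\cos^3\alpha-x^2\cos\psi),\\
\psi'&=-\sin\alpha\cos^2\alpha-x^2\sin\psi,\\
y'&=-\sin\psi-\sin\alpha+x^2(\sin\psi+y\cos\psi)-\kappa x\big(x^2(1+y^2)-1\big)y.
\end{aligned}\tag{8}
$$
We regard $\psi$ as a real variable. System (8) extends smoothly to the invariant plane $x=0$, where it does not depend on $\kappa$.

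**Lemma 3.** *There is $Y\ge40$ such that every solution in the plane $x=0$ starting on the segment*
$$I=\{(\psi,y):|\psi|\le3/Y,\ y=Y\}$$
*converges to $(\psi,y)=(-\pi,0)$.*

*Proof.* Use the coordinates $(\psi,\alpha)$ and divide the vector field by $\cos^2\alpha$. The result is
$$\psi'=-\sin\alpha,\qquad\alpha'=-\sin\psi-\sin\alpha,$$
which is smooth on the whole plane. The function $L=\cos\psi-\cos\alpha$ satisfies $L'=-\sin^2\alpha$.

The open set $U=\{-2\pi<\psi<0,\ |\alpha|<\pi/2,\ L<0\}$ is forward invariant. Indeed, $L\ge0$ when $\psi\in\{0,-2\pi\}$. At a point with $\alpha=\pm\pi/2$ and $L<0$ we have $|\sin\psi|<1$, so the field points strictly inward. By LaSalle's principle, all solutions in $U$ converge to $(-\pi,0)$.

The solution starting at $(0,\pi/2)$ enters the triangle $0<-\psi<\alpha<\pi/2$. There $\alpha'<0$ and $\psi'<-\sin|\psi|$. It must therefore leave in finite time through the side $\alpha=-\psi$, at a point with $0<\alpha<\pi/2$. At that point $L=0$ and $L'<0$, so the solution enters $U$.

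Solutions starting near $(0,\pi/2)$ with $\alpha<\pi/2$ follow it into $U$. They remain in the strip $|\alpha|<\pi/2$, since $\alpha'<0$ near $(0,\pi/2)$ and the rest of the reference arc lies inside the strip. For large $Y$, this covers all points of $I$. ∎

We fix this $Y$ from now on.

## 5 The Return Map of the Limit System

Let $\mu>0$ be small. By (5), the flow of (4) is transverse to the section
$$\Sigma=\{\zeta_1=-\mu^8,\ \rho<1/10\}.$$
We use coordinates $(b,\xi)$ on $\Sigma$, where $b=\zeta_2$. We follow solutions from a rectangle $Q\subset\Sigma$ in two cases:

- **Case 1:** $\kappa=\mu^{15}$ and $Q=[\mu^{11},3\mu^{11}]\times[-\mu^{-9},\mu^{-9}]$.
- **Case 2:** $\kappa=0$ and $Q=[\mu^{11},\mu^{10}]\times[-\mu^{-9},\mu^{-9}]$.

Below, $b$ always denotes the initial value of $\zeta_2$. All estimates hold for sufficiently small $\mu$, uniformly on $Q$. Variations are measured in the norm
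$$W=|v|+\mu^{22}|w|.$$

Put $h(\xi)=1+\kappa\xi^3$, $T(\xi)=\int_\xi^{2/b}du/h(u)$ and $T_0=T(0)$. For $0\le\xi\le1/b$,
$$T(\xi)\asymp\min\{\mu^{-5},\mu^{-15}\xi^{-2}\}\ \text{ in Case 1},\qquad T(\xi)\asymp1/b\ \text{ in Case 2}.\tag{9}$$

A return has four stages, treated in the next four subsections.

1. R2 and R3 narrowly miss each other. To preserve the area, R1 swings far to one side.
2. R2 and R3 close in on R1 while the base grows.
3. The triangle turns around and oscillates about the direction opposite to the desired one.
4. The base shrinks. What is left of the oscillation determines the next near miss.

### 5.1 The near miss

**Lemma 4.** *A solution starting in $Q$ has $\xi=(2+o(1))/b$ when $\zeta_1=\mu^8$. It then descends to $\xi=1/b$, where $\zeta_1\asymp T(1/b)$ and $|\zeta_2|\le6b$. In Case 1, the norm $W$ grows by at most a constant factor up to that moment.*

*Proof.* By (5), until $\zeta_1=\mu^8$ we have
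$$\zeta(t)=t-\mu^8+ib+O(\mu^{24}).$$
During this time the first term of $H$ is positive. Its integral is $(2+o(1))/b$, because $b\ll\mu^8$ and
$$\int_{\mathbb R}b\,(t^2+b^2)^{-3/2}dt=2/b.$$
Since $r\ge1$, the other two terms cannot increase $|\xi|$. The initial value of $\xi$ is $O(\mu/b)$, so $|\xi|\le3/b$. The integral of those two terms is therefore $O(\mu^8(1+\kappa b^{-3}))=O(\mu/b)$. This proves the first assertion.

Next, follow the solution while $1/b\le\xi\le3/b$, for a time of at most $4/b$. By (5), $|\dot\zeta-1|\le b^2$. Thus $|\zeta_2|\le6b$, $\sin\psi=O(\mu^2)$ and $\rho\xi\ge\mu^{-2}$. It follows that
$$H=-(1+o(1))h(\xi)+O(b\zeta_1^{-3}).$$
The last term has integral $O(b\mu^{-16})=o(1/b)$. Hence $\xi$ stays below $3/b$ and reaches $1/b$ within time $2/b$. The time taken is comparable to $1/(b\,h(1/b))\asymp T(1/b)$. As $T(1/b)\gtrsim\mu^7$, we obtain $\zeta_1\asymp T(1/b)$.

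In Case 1, both $\rho$ and the total elapsed time are $O(\mu^7)$. Also $\int\rho^{-3}dt\lesssim b^{-2}\asymp\mu^{-22}$. By (7),
$$D^+W\le\big(4\rho+C\mu^{22}\rho^{-3}+2\mu^{-22}\rho^3+\kappa\big)W,$$
and the coefficient has bounded integral. ∎

### 5.2 The chase

**Lemma 5.** *From the endpoint in Lemma 4, the solution satisfies $h/2\le-H\le2h$ until it reaches $y=Y$. At that moment, $\rho\asymp T_0$ and $|\psi|\le3/Y$. In Case 1, if $\xi$ is taken as the independent variable, variations of $\zeta$ grow by at most a constant factor.*

*Proof.* Consider the conditions
$$|\psi|\le1/10,\qquad y\ge Y,\qquad|\zeta_2|\le\rho^3h(\xi)/10.\tag{10}$$
Under (10), the first term of $H$ has modulus at most $h/10$. We also have $r^2=\xi^2(1+y^{-2})$ and $\kappa\xi\le\kappa^{2/3}h$. Hence $h/2\le-H\le2h$.

*The range $2\le\xi\le1/b$.* The estimates
$$\zeta_1\asymp T(\xi),\qquad|\zeta_2|\le6b+2/\xi\le8/\xi\tag{11}$$
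hold initially by Lemma 4. Integrating (5) with respect to $\xi$ shows that they persist while (10) holds. Conversely, (11) implies
$$y\gtrsim\xi T,\qquad|\psi|\lesssim\frac1{\xi T},\qquad\frac{|\zeta_2|}{\rho^3h}\lesssim\frac1{\xi hT^3}.$$
By (9), $\xi T\gtrsim\mu^{-4}$ and $\xi hT^3\gtrsim\mu^{-8}$ in this range. So (10) holds strictly from the initial point down to $\xi=2$.

*The range $\xi\le2$.* Let $\tilde\zeta$ be the value of $\zeta$ at $\xi=2$. Then $|\tilde\zeta|\asymp T_0$ and $\arg\tilde\zeta=o(1)$. While (10) holds,
$$|\zeta-\tilde\zeta|\le2\int_\xi^2(1+u^{-2})\,du\le4+2\rho/Y .$$
Thus $\rho\asymp T_0$ and $|\psi|\le3/Y$, so the first and third conditions in (10) remain strict. Since $\dot\xi\le-1/2$, the solution must reach $y=Y$.

*Variations in Case 1.* By (5) and (6), the $\zeta$-derivative of the right side of $d\zeta/d\xi=\dot\zeta/H$ has norm at most
$$C\left(\frac1{\xi^2\rho h}+\frac{(1+\xi^{-2})(\rho^{-1}+\rho^{-3})}{h^2}\right).$$
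For $\xi\le\mu^{-5}$, we have $\rho\asymp\mu^{-5}$ and $\xi\gtrsim\mu^5$, and this bound is $O(\mu^5(1+\xi^{-2}))$. For $\mu^{-5}\le\xi\le1/b$, we have $\rho\asymp1/(\kappa\xi^2)$ and $h\asymp\kappa\xi^3$, and the bound is $O(\xi^{-3}+\kappa^{-1}\xi^{-4}+\kappa)$. Both integrals with respect to $\xi$ are $O(1)$. Grönwall's inequality gives the last assertion. ∎

### 5.3 The turn

Let
$$\nu=-\tfrac12+\tfrac{\sqrt3}2i,\qquad\eta=\psi+\pi+\nu y,\qquad\lambda=\log x .$$
The line $\eta=0$ is invariant under (8). Along a solution starting with $(\psi,y)\in I$, we can therefore continue $\log\eta$ from its principal value.

**Lemma 6.** *Let $0\le\kappa\le1$, and let a solution of (8) start with $(\psi,y)\in I$ and $x=x_0>0$ sufficiently small. It reaches $x=10$ transversally, and at its first arrival*
$$\log\eta=\nu\log(1/x_0)+O(1).\tag{12}$$
*The derivative of the arrival value $\eta$ with respect to the initial point $(\lambda,\psi,y)$ is $O(x_0^{1/2})$. Both bounds are uniform in $\kappa$ and in the initial point.*

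*Proof.* In the plane $x=0$, the linearization at $(-\pi,0)$ is $\psi'=-y$, $y'=\psi+\pi-y$. Since $\nu^2+\nu+1=0$, this reads $\eta'=\nu\eta$.

On a small disk about $\eta=0$, we have $\lambda'\ge1/2$ for $0\le x\le10$. Hence
$$\frac{d\eta}{d\lambda}=\nu\eta+E(\eta,x,\kappa),$$
where $E$ is smooth, $E(0,x,\kappa)=0$ and $D_\eta E(0,0,\kappa)=0$. For some constant $C_1$, it follows that
$$|E|\le C_1(|\eta|+x)|\eta|,\qquad\|D_\eta E\|\le C_1(|\eta|+x).\tag{13}$$
Fix $c\in(0,1)$, smaller than the radius of the disk, with $2C_1c\le1/4$.

By Lemma 3 and compactness of $I$, there is a time $\sigma_0$ at which all planar solutions from $I$ lie in $0<|\eta|<c$. For small $x_0$, the solution under consideration then satisfies, at time $\sigma_0$,
$$|\eta|<c,\qquad\log\eta=O(1),\qquad\lambda=\lambda_1:=\log x_0+O(1).$$

While $x\le c$, (13) gives $|\eta|\le ce^{-(\lambda-\lambda_1)/4}$. The remaining interval $\log c\le\lambda\le\log10$ has fixed length, so $\eta=o(1)$ on it as $x_0\to0$. Consequently
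$$\int_{\lambda_1}^{\log10}(|\eta|+x)\,d\lambda=O(1).$$
Integrating $d\log\eta/d\lambda=\nu+E/\eta$ proves (12).

The time-$\sigma_0$ map has bounded derivative in the coordinates $(\lambda,\psi,y)$. At that time, we remove the $\lambda$-component of a variation by adding a multiple of the vector field, at the cost of a constant factor. By (13), the remaining variation of $\eta$ is multiplied by at most
$$\exp\int_{\lambda_1}^{\log10}\big(-\tfrac12+C_1(|\eta|+x)\big)\,d\lambda\lesssim x_0^{1/2}.\qquad∎$$

### 5.4 The return

**Lemma 7.** *Let $0\le\kappa\le\mu^{15}$. A solution starting with $\rho=1/10$ and $|\eta|$ sufficiently small reaches $\Sigma$ at a point $(b^+,\xi^+)$ with $|\xi^+|<\mu^{-9}$. If $\eta$ is real and nonzero, then $-b^+/\eta\ge1/20$. The derivative of $\eta\mapsto(b^+,\xi^+)$ is $O(\mu^{-2})$ when the image is measured in the norm $W$.*

*Proof.* While $\zeta_1<0$, we have $\rho\dot\rho=\zeta_1-r^{-3}<0$. Thus $\rho$ decreases, $|\dot\zeta-1|\le1/100$, and $\Sigma$ is reached within time $0.11$. From (4),
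$$\dot y=(\rho^{-2}-1)\zeta_2+\big(\zeta_1\rho^{-2}-r^{-1}-\kappa(r^2-1)\big)y .$$
The coefficient of $y$ is negative, so
$$D^+|y|\le|\zeta_2|/\rho^2\le1/|\zeta_1|.\tag{14}$$
It follows that $|y|\lesssim\log(1/\mu)$. Since $\rho\ge\mu^8$, we have $|\xi|<\mu^{-9}$ throughout.

If $\eta$ is real, then initially $y=0$ and $\zeta_2=-\frac1{10}\sin\eta$. Let $M$ be the maximum of $|\zeta_2|$ on this arc. Because $\rho$ decreases, (14) gives $\rho^2|y|\le0.11M$. Hence
$$|\dot\zeta_2|=\frac{|\zeta_2+y\zeta_1|}{\rho^2r^3}\le\rho|\zeta_2|+\rho^2|y|\le0.21M .$$
So $\zeta_2$ changes by at most $0.024M$, which proves the second assertion.

By (7) and the monotonicity of $\rho$, the quantity $|v|+\rho^3|w|$ grows by at most a constant factor. A unit variation of $\eta$ thus arrives with $|v|\lesssim1$ and $|w|\lesssim\mu^{-24}$. We make it tangent to $\Sigma$ by adding a bounded multiple of the vector field. This preserves both bounds, as $|H|\lesssim\mu^{-16}$ at the arrival point. Hence $W\lesssim\mu^{-2}$. ∎

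The four stages combine as follows.

**Proposition 3.** *In both cases, for small $\mu$, the first return map $\Pi=(b^+,\xi^+):Q\to\Sigma$ is defined and smooth. There is a continuous function $\Theta:Q\to\mathbb R$ such that:*

1. *$|\xi^+|<\mu^{-9}$ on $Q$;*
2. *$\Theta=\frac{\sqrt3}2\log T_0+O(1)$;*
3. *$(-1)^{k+1}b^+>2\mu^{10}$ wherever $\Theta=k\pi$ with $k\in\mathbb Z$;*
4. *in Case 1, $\|D\Pi\|\lesssim\mu^{3/2}$ in the norm $W$.*

*Moreover, $\Pi$ and $\Theta$ are jointly continuous in $\mu$ and the initial point.*

*Proof.* Apply Lemmas 4–7 in order, with $x_0\asymp1/T_0$. The resulting arc meets the closure of $\Sigma$ only at its endpoints, and transversally. This gives $\Pi$, its regularity, and statement 1.

Let $\Theta=\operatorname{Im}\log\eta$ at the arrival in Lemma 6. Throughout the chase, $\operatorname{Im}\eta>0$ and $|\psi|\le1/10$. The branch of the logarithm therefore depends continuously on the initial point and on $\mu$. Statement 2 follows from (12).

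If $\Theta=k\pi$, then $\eta=(-1)^k|\eta|$, and (12) gives $|\eta|\asymp T_0^{-1/2}\gtrsim\mu^{11/2}$. Lemma 7 now gives statement 3.

To compute $D\Pi$, we may add multiples of the vector field to a variation at any stage. Start with $W=1$ in Case 1. After Lemma 4, we have $|v|\lesssim1$ and $|w|\lesssim\mu^{-22}$. At that point $|H|\asymp\mu^{-18}$, so eliminating $w$ leaves $|v|\lesssim\mu^{-4}$. Lemma 5 preserves this bound, with $w=0$, and ends at $\rho\asymp\mu^{-5}$. The variation of $(\lambda,\psi,y)$ is then $O(\mu)$. Lemma 6 contributes a factor $O(\mu^{5/2})$ and Lemma 7 a factor $O(\mu^{-2})$. The product is $O(\mu^{3/2})$. ∎

## 6 Periodic and Chaotic Formations

We now return to the robots (1), with $\kappa$ and $\gamma$ given by (2).

### 6.1 Stable periodic motions

**Lemma 8.** *There is a sequence $\kappa_n\to0$ in $(0,1/2)$ such that (4) with $\kappa=\kappa_n$ has a nonconstant periodic orbit whose two nontrivial Floquet multipliers lie inside the unit circle.*

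*Proof.* In Case 1, let $P_\mu=(2\mu^{11},0)$ be the center of $Q$. The function $\mu\mapsto\Theta(P_\mu)$ is continuous. Since $T_0\asymp\mu^{-5}$, it tends to infinity as $\mu\to0$, and so takes every sufficiently large value $k\pi$. By statement 3 of Proposition 3 and the intermediate value theorem, there are $\mu_n\to0$ with
$$b^+(P_{\mu_n})=2\mu_n^{11}.$$

Take $\mu=\mu_n$ with $n$ large. Every point of the convex set $Q$ is within $W$-distance $\mu^{11}+\mu^{13}$ of $P_\mu$. Statement 4 therefore gives $|b^+-2\mu^{11}|\lesssim\mu^{25/2}$ on $Q$. Together with statement 1, this shows that $\Pi$ maps $Q$ into its interior. Since $\|D\Pi\|<1$, the map has a fixed point with the required multipliers. Set $\kappa_n=\mu_n^{15}$, discarding finitely many terms. ∎

**Theorem 1.** *For each $\kappa_n$ in Lemma 8 there is $\varepsilon_n>0$ with the following property. Let the desired shape be an isosceles triangle, and suppose that*
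$$0<\theta^\star<\varepsilon_n,\qquad|\kappa-\kappa_n|<\varepsilon_n,\qquad\gamma>1/\varepsilon_n .$$
*Then $\ell<\widehat d$, the desired shape is the only steady state of (1), and the link dynamics has a nonconstant, orbitally exponentially stable periodic orbit. For a nonempty open set of initial configurations, $A(t)>A^\star/2$ for all $t\ge0$, the links do not converge, and all three robots escape to infinity.*

*Proof.* Take $\varepsilon_n<\kappa_n$. Then the triangle is acute and $\kappa<1$, so $\ell<\widehat d$ and Proposition 1 applies.

Apply Lemma 1 with $\mathcal C$ the orbit from Lemma 8. By the implicit function theorem for the return map, this orbit persists on the invariant graph when $\varepsilon_n$ is small. Its two nontrivial multipliers on the graph remain inside the unit circle.

The link dynamics has one further multiplier. Its divergence in the coordinates $(\zeta,\xi,a)$ is $-\gamma\rho^2+O(1)$, while the divergence on the graph is $O(1)$. By Liouville's formula, the further multiplier is
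$$\exp\Big(-\gamma\oint\rho^2dt+O(1)\Big)<1 .$$
The orbit is thus exponentially stable. On it, $A/A^\star=1+O(1/\gamma)$. All sufficiently close solutions approach the orbit and satisfy $A>A^\star/2$.

Finally, in the original time, (1) gives
$$\frac d{dt}(g_{12}^\star\cdot p_2)=K_{\mathrm b}(1-g_{12}^\star\cdot g_{12})\ge0 .\tag{15}$$
At the end of each turn, $s$ is close to the negative real axis, so $g_{12}$ is close to $-g_{12}^\star$. Each circuit near the orbit therefore increases $g_{12}^\star\cdot p_2$ by at least a fixed positive amount. As the links are bounded, all three robots escape. ∎

### 6.2 Chaotic motions

The next result needs no tuning of $\kappa$. Its proof is a topological horseshoe argument in the spirit of [14].

**Theorem 2.** *For every integer $N\ge2$ there is $\varepsilon>0$ with the following property. Let the desired shape be an isosceles triangle, and suppose that*
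$$0<\theta^\star<\varepsilon,\qquad0<\kappa<\varepsilon,\qquad\gamma>1/\varepsilon .$$
*Then $\ell<\widehat d$ and the desired shape is the only steady state of (1). A return map of the link dynamics has a compact invariant set $\Lambda$ on which it is semiconjugate to the full two-sided shift on $N$ symbols. Every periodic symbol sequence is realized by a periodic orbit.*

*In particular, there are infinitely many periodic orbits, and the return map has topological entropy at least $\log N$ on $\Lambda$. Along every solution through $\Lambda$, we have $A>A^\star/2$, the links do not converge, and the robots escape to infinity.*

*Proof.* For $\varepsilon<1$, the first assertions follow from Proposition 1.

In Case 2, $\Theta=\frac{\sqrt3}2\log(1/b)+O(1)$. We can therefore fix a small $\mu$ and an integer $k$ such that
$$\Theta<k\pi\ \text{ on the side }b=\mu^{10},\qquad\Theta>(k+N)\pi\ \text{ on the side }b=\mu^{11}.\tag{16}$$

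Apply Lemma 1 with $q_0=(0,0)$ to the compact union of the arcs from $Q$ to $\Pi(Q)$. For small $\varepsilon$, the flow on the invariant graph has an injective return map $\tilde\Pi=(\tilde b,\tilde\xi)$ on $Q$, uniformly close to $\Pi$. Statements 1 and 3 of Proposition 3 are strict inequalities on compact sets. They hold for $\tilde\Pi$ as well, with the same function $\Theta$.

For $j=1,\dots,N$, let $J_j=[(k+j-1)\pi,(k+j)\pi]$ and
$$Q_j=\{P\in Q:\ \Theta(P)\in J_j,\ \tilde\Pi(P)\in Q\}.$$
These sets are compact, and they are pairwise disjoint by statement 3.

On $\Theta^{-1}(J_j)$, define
$$\beta_j=\min\{\max\{\tilde b,0\},2\mu^{10}\}.$$
By statement 3, $\beta_j=0$ where $\Theta$ equals one endpoint of $J_j$, and $\beta_j=2\mu^{10}$ where it equals the other. Extend $\beta_j$ by the corresponding constants to the parts of $Q$ where $\Theta$ lies below or above $J_j$. The extension is continuous. By (16), it equals $0$ on one of the sides $b=\mu^{11}$, $b=\mu^{10}$, and $2\mu^{10}$ on the other.

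Let $(j_i)$ be a sequence of period $n$. For $P_i=(b_i,\xi_i)\in Q$, with indices modulo $n$, consider the $2n$ functions
$$\beta_{j_i}(P_i)-b_{i+1},\qquad\tilde\xi(P_{i-1})-\xi_i .$$
The first has opposite signs on the two $b_i$-faces of $Q^n$. By statement 1, the second has opposite signs on the two $\xi_i$-faces. Lemma 2 gives a common zero. There $\beta_{j_i}(P_i)$ lies strictly between $0$ and $2\mu^{10}$, so $\Theta(P_i)\in J_{j_i}$ and $\beta_{j_i}(P_i)=\tilde b(P_i)$. Thus $P_i\in Q_{j_i}$ and $\tilde\Pi(P_i)=P_{i+1}$.

Let $\Lambda$ be the compact set of points that have a two-sided orbit in $Q_1\cup\dots\cup Q_N$. The map assigning to each such point its sequence of indices is continuous and carries $\tilde\Pi$ to the shift. Its image is closed and contains all periodic sequences, so it is onto.

The solutions through $\Lambda$ lie on the invariant graph, where $A/A^\star=1+O(1/\gamma)$. They pass through all four stages infinitely often, so the links do not converge. Escape follows from (15) and the compactness of $\Lambda$. ∎

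### 6.3 Consequences for the gains

**Corollary 1.** *There is $\theta_0>0$ such that the following holds for every isosceles triangle with $0<\theta^\star<\theta_0$ and every $K_{\mathrm d}>0$. There is a nonempty open interval of gains $K_{\mathrm b}$, all satisfying $\ell<\widehat d$, for which every sufficiently large $K_{\mathrm A}$ makes convergence fail on a nonempty open set of initial configurations. No collision occurs from these configurations.*

*Proof.* Take $\theta_0=\varepsilon_1$ in Theorem 1. By (2), the condition $|\kappa-\kappa_1|<\varepsilon_1$ defines an open interval of values of $K_{\mathrm b}$. For each of them, $\gamma\to\infty$ as $K_{\mathrm A}\to\infty$. A positive area excludes collisions. ∎

Corollary 2 of [1] is therefore false, and it remains false if global convergence is weakened to almost global convergence. Theorems 1 and 2 of [1] concern restricted area gains or non-acute triangles, and our examples do not contradict their statements. Their proofs, however, infer convergence from the absence of other steady states. That step needs a further argument.

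Table 1 collects the results.

**Table 1.** Behavior of (1) for isosceles triangles with $\ell<\widehat d$. In every row, the desired shape is the only steady state.

| Vertex angle | Bearing gain | Area gain | Behavior |
|---|---|---|---|
| any | any with $\ell<\widehat d$ | $K_{\mathrm A}=0$ | convergence away from collisions (Proposition 2) |
| small enough | $\kappa$ near some $\kappa_n$ | $\gamma$ large enough | stable periodic motion (Theorem 1) |
| small enough | $\kappa$ small enough | $\gamma$ large enough | chaotic invariant set (Theorem 2) |

## 7 Conclusions & Future Work

In the (**1D2B**) setup, removing every incorrect steady state does not secure the formation. For thin isosceles triangles, a strong signed area term can itself prevent convergence. The distance robot holds the area almost exactly, but doing so throws it aside whenever the two bearing robots pass each other. The chase that follows brings them past each other again. This cycle can repeat chaotically, and for suitable bearing gains it becomes a stable periodic motion.

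Our parameter ranges are asymptotic. We do not claim that these motions occur at the angles and gains simulated in [1], or that the chaotic set is attracting. It remains open how large the vertex angle can be, and how small the area gain can be, before such motions disappear.
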